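\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\MH}{\hat{\mathbf{M}}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\dR}{\delta_{\mathbf{R}}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\N}[1]{\|#1\|}
\newcommand{\FN}[1]{\|#1\|_{\mathrm{F}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Spectral Model Selection for Topic Models\\ via Elementary Moment Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of topics in \emph{latent Dirichlet allocation} can be bounded from the singular values of the empirical second-order moment. Cheng, He and Liu established this through two theorems, one on the sampling error of the moment and one on its true spectrum. We give short, self-contained proofs of both. For the first, a shift of the word vectors replaces the entrywise variance and covariance calculation by one orthogonal decomposition, and makes the remainder explicit. For the second, we need no truncation and quote no matrix concentration theorem, and we obtain the constants exactly as originally stated.
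\end{abstract}

\section{Introduction}

Latent Dirichlet allocation (LDA)~\cite{BNJ03} describes each document as a mixture of $K$ topics, and the usual learning algorithms must be told $K$ in advance. The method of moments suggests how to find it. Anandkumar et al.~\cite{AFH12} showed that a corrected word co-occurrence matrix $\M_2$ has rank $K$. One can therefore count the singular values of its estimate $\MH_2$ that rise above the noise.

Several papers develop this idea. Guti\'errez~\cite{Gut13} bounds the least singular value of the topic matrix up to unspecified constants. Cirkovic and Wang~\cite{CW26} prove eigenvalue consistency for a related moment when document lengths are heavy-tailed. Our subject is the finite-sample result of Cheng, He and Liu~\cite{CHL15}. It consists of a bound on the noise (their Theorem~2.1) and bounds on the extreme nonzero singular values of $\M_2$ (their Theorem~2.4). We know of no proofs of these statements other than the original ones.

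The original proof of the noise bound rests on six entrywise variance and covariance estimates, which are reported without their derivations, and on a cancellation among them. The original proof of the spectral bounds truncates a Gamma matrix and then applies both matrix Chernoff inequalities~\cite{Tro12}, together with tail bounds derived from~\cite{LM00}. The truncation costs a factor $\log(KV/\delta_2)$, where $V$ is the dictionary size \cite[Appendix~A.1]{CHL15}, although the theorem is stated with $\log(K/\delta_2)$.

This paper contributes the following.
\begin{itemize}
\item[(1)] We prove the noise bound without examining any matrix entry or covariance term. The proof gives an explicit remainder and covers the bias of $\MH_2$.
\item[(2)] We reduce the bound on the largest singular value to a scalar problem, which P\'olya's urn rule solves.
\item[(3)] We bound the $K$-th singular value using only moments of order at most four. As nothing is truncated, both spectral bounds hold with the stated $\log(K/\delta_2)$.
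\end{itemize}

Section~\ref{sec:lda} contains the proofs, and Section~\ref{sec:disc} compares them with the original ones. The appendix checks the constants when $K\le2$ and shows that one term of the remainder is unavoidable.

\section{Analyze the Number of Topics in LDA}\label{sec:lda}

\subsection{Notation and Problem Formulation}

The corpus has $D$ documents of length $L\ge2$ over $V$ words, and is generated in two steps.
\begin{enumerate}
\item Draw independent topics $\bmu_1,\dots,\bmu_K\sim\mathrm{Dir}(\beta,\dots,\beta)$ in $\mathbb R^V$. They form the columns of $\B O$.
\item For each document $d$, independently draw $\B h_d\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_K)$. Then draw $L$ independent words from $\B p_d=\B O\B h_d$, recorded as standard basis vectors $\B x_{d1},\dots,\B x_{dL}$.
\end{enumerate}
We abbreviate
\[
\alpha_0=\sum_k\alpha_k,\qquad c=\frac{\alpha_0}{\alpha_0+1},\qquad \gamma=1-c,\qquad n=V\beta,\qquad b=K\beta .
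\]
We write $\E_{\bmu}$ for expectation given the topics, $\N\cdot$ for the Euclidean norm, and $\sigma_i$ for the $i$-th largest singular value (zero if $i>V$). The true and empirical moments are
\begin{align*}
\M_1&=\sum_k\frac{\alpha_k}{\alpha_0}\bmu_k, &
\M_2&=\sum_k\frac{\alpha_k}{\alpha_0(\alpha_0+1)}\bmu_k\bmu_k^\top,\\
\MH_1&=\frac1{DL}\sum_{d,\ell}\B x_{d\ell}, &
\MH_2&=\frac1{DL(L-1)}\sum_d\sum_{\ell\ne\ell'}\B x_{d\ell}\B x_{d\ell'}^\top-c\,\MH_1\MH_1^\top .
\end{align*}

All Dirichlet moments below come from \emph{P\'olya's urn rule}. Let $\bpi\sim\mathrm{Dir}(a_1,\dots,a_N)$ with $a_0=\sum_i a_i$, and let $f=\prod_i\pi_i^{m_i}$ have degree $m$. Taking a ratio of normalizing constants gives
\begin{equation}\label{eq:urn}
\E[\pi_i f]=\frac{a_i+m_i}{a_0+m}\,\E f .
\end{equation}
For example, it gives the identity $\E_{\bmu}[\B p_d\B p_d^\top]=\M_2+c\,\M_1\M_1^\top$ of~\cite{AFH12}.

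\subsection{Solution Outline}

To bound the noise, we subtract $c\M_1$ from every word vector. This absorbs the part of $c\MH_1\MH_1^\top$ that is linear in the sampling error. The main term is then an average of conditionally independent U-statistics, to which Hoeffding's decomposition~\cite{Hoe48} applies.

To bound the spectrum, we use the fact that $\B O^\top\B O$ is nonnegative in two senses. Its entries are nonnegative, so its largest eigenvalue is at most its largest row sum. We control a row sum by the moment argument of Stein's method, as in Chatterjee~\cite{Cha07}, using Dirichlet integration by parts (see, e.g.,~\cite{GRR17}). The matrix is also a sum of positive semidefinite terms, and it is known that the lower tail of such a sum requires only a few moments~\cite{Oli16,Tro25}. Here we keep the Gamma representation used in~\cite{Gut13,CHL15} and apply the trace method of Ahlswede and Winter~\cite{AW02} directly.

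\subsection{Convergence of $\MH_2$}

As in~\cite{CHL15}, this subsection takes $\alpha_k=\alpha$ for all $k$. Define
\[
\rho=\frac{1+3/\beta}{(K\alpha+1)V},\qquad
\Delta=2\rho+\frac1{L(L-1)}+\frac2{\sqrt D}\Big(\frac1L+\rho+\frac1D\Big).
\]

\begin{theorem}\label{thm:noise}
With probability at least $1-\delta$, for all $1\le i\le V$,
\[
|\sigma_i(\MH_2)-\sigma_i(\M_2)|\le\frac{1/L+\Delta}{\sqrt{D\delta}}
\le\dR:=\frac1{\sqrt{D\delta}}\sqrt{\frac2{L^2}+\frac2{V^2}+2\Delta^2}.
\]
On the same event, $\sigma_i(\MH_2)\le\dR$ for all $i>K$.
\end{theorem}

Theorem~2.1 of~\cite{CHL15} has an unspecified remainder $\mathcal O(\epsilon)$ in place of $2\Delta^2$, described there as growing when $\alpha$, $\beta$ or $K$ decreases. Its assumptions include $\alpha,\beta=\Theta(1)$ and $L=\mathcal O(D)$. Under these, Theorem~\ref{thm:noise} gives that statement with
\[
\epsilon=\frac1{L^4}+\frac1{DL^2}+\frac1{K^2V^2}.
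\]
Each summand is a leading term multiplied by $L^{-2}$, $D^{-1}$ or $K^{-2}$. The last one must be counted in the remainder: without it the original statement is false (Appendix~\ref{apd:rem}).

\begin{proof}
Let $\R=\MH_2-\M_2$. Weyl's inequality for singular values gives $|\sigma_i(\MH_2)-\sigma_i(\M_2)|\le\FN\R$. Apply Markov's inequality to $\FN\R^2$, using Lemma~\ref{lem:mse}. The last claim holds because $\M_2$ has rank at most $K$.
\end{proof}

We twice use the following bound for independent centered random vectors $\B u_i$. It follows by expanding the left side and dropping the terms in which some index occurs only once, since these have mean zero:
\begin{equation}\label{eq:four}
\E\Big\|\sum_i\B u_i\Big\|^4\le\sum_i\E\N{\B u_i}^4+3\sum_{i\ne j}\E\N{\B u_i}^2\,\E\N{\B u_j}^2 .
\end{equation}

\begin{lemma}\label{lem:mse}
$\E\FN\R^2\le(1/L+\Delta)^2/D$.
\end{lemma}

\begin{proof}
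For each document put
\[
\B Y_d=\frac1{L(L-1)}\sum_{\ell\ne\ell'}(\B x_{d\ell}-c\M_1)(\B x_{d\ell'}-c\M_1)^\top,
\qquad \bzeta_d=\frac1L\sum_\ell\B x_{d\ell}-\M_1 ,
\]
and let $\bar{\B Y},\bar\bzeta$ be the averages over $d$. Expanding the products gives
$\MH_2=\bar{\B Y}+c\gamma\M_1\M_1^\top-c\,\bar\bzeta\bar\bzeta^\top$ and
$\M_2=\E_{\bmu}\bar{\B Y}+c\gamma\M_1\M_1^\top$. Hence
\begin{equation}\label{eq:key}
\R=(\bar{\B Y}-\E_{\bmu}\bar{\B Y})-c\,\bar\bzeta\bar\bzeta^\top .
\end{equation}

\emph{First term.} Consider one document and drop the index $d$. Let $\B q=\B p-c\M_1$, let $\bxi_\ell=\B x_\ell-\B p$, and let $\bar\bxi$ be the average of the $\bxi_\ell$. Then
\[
\B Y=\B q\B q^\top+(\B q\bar\bxi^\top+\bar\bxi\B q^\top)+\frac1{L(L-1)}\sum_{\ell\ne\ell'}\bxi_\ell\bxi_{\ell'}^\top .
\]
Given the topics and $\B h$, the $\bxi_\ell$ are independent and centered, with covariance $\bm\Sigma=\diag(\B p)-\B p\B p^\top$. So the three parts are orthogonal in mean square. Two summands of the last part are also orthogonal unless they use the same two indices. Therefore
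\[
\E_{\bmu}\big[\FN{\B Y}^2\mid\B h\big]\le\N{\B q}^4+\frac{4\N{\B q}^2\tr\bm\Sigma}{L}
+\frac{(\tr\bm\Sigma)^2+\tr(\bm\Sigma^2)}{L(L-1)} .
\]
Here $\tr\bm\Sigma=1-\N{\B p}^2$, and $\tr(\bm\Sigma^2)\le\N{\B p}^2$ because $0\preceq\bm\Sigma\preceq\diag(\B p)$. Thus the last numerator is at most $1$. Lemma~\ref{lem:q} gives $\E\N{\B q}^4\le\rho^2$. Since the documents are independent given the topics,
\[
D\,\E\FN{\bar{\B Y}-\E_{\bmu}\bar{\B Y}}^2\le\E\FN{\B Y}^2\le\Big(\frac1{L-1}+2\rho\Big)^2 .
\]

\emph{Second term.} Given the topics, $\bzeta$ is the centered version of $\B q+\bar\bxi$, so $\omega:=\E_{\bmu}\N\bzeta^2\le\E_{\bmu}\N{\B q}^2+1/L$. As a difference of probability vectors, it satisfies $\N\bzeta^2\le2$. By~\eqref{eq:four},
\[
D^2\,\E\N{\bar\bzeta}^4\le\E\Big[\frac{2\omega}D+3\omega^2\Big]\le4\,\E\Big(\omega+\frac1D\Big)^2\le4\Big(\frac1L+\rho+\frac1D\Big)^2 .
\]
Minkowski's inequality applied to~\eqref{eq:key} finishes the proof.
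\end{proof}

Identity~\eqref{eq:key} shows that $\MH_2$ is slightly biased, whereas \cite{CHL15} identifies $\M_2$ with $\E_{\bmu}\MH_2$. The lemma holds for either centering, because the mean minimizes squared error.

\begin{lemma}\label{lem:q}
The vector $\B q=\B O\B h-c\M_1$ satisfies $\E\N{\B q}^4\le\rho^2$.
\end{lemma}

\begin{proof}
For a symmetric Dirichlet vector $\bpi$ with parameter $a$ and total $a_0$, rule~\eqref{eq:urn} gives
\[
\E\N\bpi^2=\frac{a+1}{a_0+1},\qquad
\E\N\bpi^4=\frac{a+1}{a_0+1}\cdot\frac{(a_0+4)(a+1)+2}{(a_0+2)(a_0+3)} .
\]
Since $4(a+1)(a_0-a)\le(a_0+1)^2$, it follows that
\begin{equation}\label{eq:var}
\Var\N\bpi^2=\frac{2(a+1)(a_0-a)}{(a_0+1)^2(a_0+2)(a_0+3)}\le\frac1{2(a_0+1)^2}.
\end{equation}
Put $\bnu_k=\bmu_k-\B 1/V$ and $\B w=\B h-c\B 1/K$. Then $\N{\bnu_k}^2=\N{\bmu_k}^2-1/V$ has mean at most $1/n$, and $\N{\B w}^2=\N{\B h}^2-(2c-c^2)/K$ has mean at most $\gamma$. By~\eqref{eq:var}, $\E\N{\bnu_k}^4\le3/(2n^2)$ and $\E\N{\B w}^4\le3\gamma^2/2$. Applying~\eqref{eq:four} given $\B w$,
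\[
\E\Big\|\sum_k w_k\bnu_k\Big\|^4\le3\,\E\N{\B w}^4\,\E\N{\bnu_1}^4\le(3\gamma/n)^2 .
\]
Finally, $\B q=\B O\B w=\gamma\B 1/V+\sum_kw_k\bnu_k$ is a sum of two orthogonal vectors. Hence $(\E\N{\B q}^4)^{1/2}\le\gamma^2/V+3\gamma/n\le\rho$.
\end{proof}

\subsection{Spectral Structure of $\M_2$}

The $\alpha_k>0$ are now arbitrary, with extremes $\alpha_{\min}$ and $\alpha_{\max}$. The next statement is Theorem~2.4 of~\cite{CHL15} with its constants unchanged. A zero denominator makes the upper bound infinite.

\begin{theorem}\label{thm:spec}
Let $\delta_1,\delta_2,\delta_3>0$ have sum less than $1$, and put
\[
\delta'=\left(\frac{\log(K/\delta_3)\,K\,(\beta+2\log(K/\delta_2))^2}{V\beta}\right)^{1/2}.
\]
Each of the following holds with probability at least $1-\delta_1-\delta_2-\delta_3$:
\begin{align*}
\sigma_1(\M_2)&\le\overline{\sigma_1}:=\frac{\alpha_{\max}}{\alpha_0(\alpha_0+1)}\,
\frac{(1+\delta')V(\beta+K\beta^2)}{\max\{0,\,V\beta-\sqrt{2V\beta\log(K/\delta_1)}\}^2},\\
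\sigma_K(\M_2)&\ge\underline{\sigma_K}:=\frac{\alpha_{\min}}{\alpha_0(\alpha_0+1)}\,
\frac{(1-\delta')V\beta}{(V\beta+2\sqrt{V\beta}\,\log(K/\delta_1))^2}.
\end{align*}
\end{theorem}

\begin{proof}
Let $\B S=\B O^\top\B O$ and $t_i=\log(K/\delta_i)$. Since $\alpha_{\min}\B O\B O^\top\preceq\alpha_0(\alpha_0+1)\M_2\preceq\alpha_{\max}\B O\B O^\top$, it suffices to obtain each of
\begin{equation}\label{eq:goal}
\lambda_{\max}(\B S)\le\frac{1+b}n\cdot\frac{1+\delta'}{(1-\sqrt{2t_1/n})_+^2},
\qquad
\lambda_{\min}(\B S)\ge\frac{1-\delta'}{(\sqrt n+2t_1)^2}
\end{equation}
with the stated probability. For the first, apply Lemma~\ref{lem:max} with $t=\min_it_i$ and note that
\[
\frac{1+\delta'}{(1-\sqrt{2t_1/n})_+^2}\ge1+\delta'+2\sqrt{t/n}\ge1+2(1+t)\sqrt{t/n}.
\]
For the second we may assume $\delta'<1$, and we apply Lemma~\ref{lem:min} with $\eta=\delta'$. If $K\ge3$, then all $t_i\ge1$, so $n>n\delta'^2\ge4K(\beta+1)t_3\ge2\kappa t_3\ge12$. The lemma therefore applies, with failure probability at most $\delta_1+\delta_3$. Appendix~\ref{apd:coef} treats $K\le2$.
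\end{proof}

\begin{lemma}\label{lem:max}
For every $t>0$, with probability at least $1-Ke^{-t}$,
\[
\lambda_{\max}(\B S)\le\frac{1+b}n\Big(1+2(1+t)\sqrt{t/n}\Big).
\]
\end{lemma}

\begin{proof}
The entries of $\B S$ are nonnegative, so $\lambda_{\max}(\B S)$ is at most the largest of its $K$ identically distributed row sums. The first row sum is $T=\langle\bpi,\B s\rangle$, where $\bpi=\bmu_1$ and $\B s=\sum_k\bmu_k$. Put
\[
Z=nT-b-\frac{n-\beta}{n+1},\qquad X=\frac{\sqrt n\,Z}{2(1+b)},\qquad U=\sum_v\pi_vs_v^2 .
\]
Since $nT\le(1+b)(1+2X/\sqrt n)$, it suffices to show $\Pr(X>(1+t)\sqrt t)\le e^{-t}$.

\emph{Moments of $U$.} Let $f$ be a homogeneous polynomial of degree $m$ in the entries of $\B O$, with nonnegative coefficients. Summing~\eqref{eq:urn} over the topics gives $\E[s_vf]\le\frac{b+m}n\E f$. Use this twice, starting from $f=\pi_vU^i$, and sum over $v$. The result is $\E U^{i+1}\le n^{-2}(b+3i+1)(b+3i+2)\,\E U^i$. Hence, for integers $p\ge1$,
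\begin{equation}\label{eq:U}
\E U^p\le\Big(\frac{1+b}n\Big)^{2p}\frac{(3p)!}{3^p\,p!}.
\end{equation}

\emph{Moments of $X$.} Hold the other topics fixed and let $\mathcal D_v=\partial/\partial\pi_v-\sum_u\pi_u\,\partial/\partial\pi_u$. Rule~\eqref{eq:urn} rearranges to
\[
\E[(n\pi_v-\beta)f]=\E[\pi_v\mathcal D_vf]
\]
for monomials $f$, and hence for all polynomials. Let $g_v=s_v-\pi_v/(n+1)$, so that $0\le g_v\le s_v$ and $\mathcal D_vg_v=\frac n{n+1}(1-\pi_v)$. Direct substitution gives
\[
\sum_v\big[(n\pi_v-\beta)g_v-\pi_v\mathcal D_vg_v\big]=Z,\qquad
\mathcal D_vZ=n(s_v+\pi_v-T-\N\bpi^2)\le2ns_v .
\]
Taking $f=g_v$ and summing over $v$ shows that $\E Z=0$. Taking $f=g_vZ^{2p-1}$ instead,
\[
\E Z^{2p}=(2p-1)\,\E\Big[Z^{2p-2}\sum_v\pi_vg_v\mathcal D_vZ\Big]\le(4p-2)\,n\,\E[Z^{2p-2}U].
\]
By H\"older's inequality, $\E Z^{2p}\le((4p-2)n)^p\,\E U^p$. Now use~\eqref{eq:U} and the fact that Stirling's ratio $m!/(\sqrt m\,(m/e)^m)$ decreases in $m$:
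\[
\E X^{2p}\le\Big(p-\frac12\Big)^p\frac{(3p)!}{3^p\,p!}
\le\frac{p^p}{\sqrt e}\cdot\sqrt3\Big(\frac{3p}e\Big)^{2p}\le\Big(\frac{3p}e\Big)^{3p}.
\]
The first of these inequalities also gives $\E X^2\le1$.

\emph{Tail of $X$.} If $t\le3/2$, Cantelli's (one-sided Chebyshev) inequality bounds the tail by $1/(1+t(1+t)^2)$. This is at most $e^{-t}$, since $e^t\le1+t+t^2$ in this range. Otherwise let $x=t+1/2>2$, so that $x^3\le t(1+t)^2$. A multiple $j=3p$ of $3$ nearest to $x$ satisfies $(j-x)^2\le x/2$. By Markov's inequality and $\log u\le u-1$, the tail is at most
\[
\Big(\frac j{ex}\Big)^j\le\exp\Big(\frac{(j-x)^2}x-x\Big)\le e^{-t}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:min}
Let $\kappa=(K+2)\beta+6$. If $n\ge8$, $t_1\ge\log2$ and $0<\eta<1$, then
\[
\Pr\Big(\lambda_{\min}(\B S)<\frac{1-\eta}{(\sqrt n+2t_1)^2}\Big)\le Ke^{-t_1}+Ke^{-n\eta^2/(2\kappa)} .
\]
\end{lemma}

\begin{proof}
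Realize $\B O$ by dividing each column of a matrix $\B G$ of independent $\mathrm{Gamma}(\beta,1)$ entries by its sum $\Lambda_k\sim\mathrm{Gamma}(n,1)$. For $n\ge8$,
\[
\log\E e^{(\Lambda_k-n)/\sqrt n}=\sum_{j\ge2}\frac{n^{1-j/2}}j\le\frac12+\frac1{3(\sqrt n-1)}<\log2 .
\]
So $\Pr(\Lambda_k>n+2\sqrt n\,t_1)\le2e^{-2t_1}\le e^{-t_1}$. It remains to show that $\B G^\top\B G\succeq(1-\eta)n\B I$, except with probability $Ke^{-n\eta^2/(2\kappa)}$.

\emph{Moments of one row.} Let $\B r^\top$ be a row of $\B G$, with sum $s$. Then $\E\,\B r\B r^\top=\beta\B C$, where $\B C=\B I+\beta\B 1\B 1^\top\succeq\B I$. Weighting the law of $\B r$ by $r_jr_k$ adds one to the shape of $r_j$ and one to that of $r_k$. Thus
\[
\E[\N{\B r}^2\B r\B r^\top]=(\beta+1)(b+4)\beta\B C+2(\beta+1)\beta\B I,\qquad
\E[s^2\B r\B r^\top]=(b+2)(b+3)\beta\B C .
\]
The vector $\B y=\B C^{-1/2}\B r$ has $\N{\B y}^2=\N{\B r}^2-\beta s^2/(b+1)$. Since $(b+2)(b+3)\ge(b+1)(b+4)$,
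\begin{equation}\label{eq:y}
\E\,\B y\B y^\top=\beta\B I,\qquad \E[\N{\B y}^2\B y\B y^\top]\preceq\kappa\beta\B I .
\end{equation}

\emph{Adding one row.} For every symmetric $\B A$, vector $\B y$ and $\theta\ge0$,
\begin{equation}\label{eq:rank1}
\tr e^{\B A-\theta\B y\B y^\top}\le\tr e^{\B A}-\big(\theta-\tfrac12\theta^2\N{\B y}^2\big)\,\B y^\top e^{\B A}\B y .
\end{equation}
This consequence of the Golden--Thompson inequality has a direct proof. Call the left side $F(\theta)$ and put $\B H=\B A-\theta\B y\B y^\top$. Then $F'=-\B y^\top e^{\B H}\B y$ and $F''=\int_0^1(\B y^\top e^{u\B H}\B y)(\B y^\top e^{(1-u)\B H}\B y)\,du\ge0$. H\"older's inequality in an eigenbasis of $\B H$ gives $F''\le-\N{\B y}^2F'\le-\N{\B y}^2F'(0)$, and Taylor's formula gives~\eqref{eq:rank1}.

By~\eqref{eq:y} and~\eqref{eq:rank1}, each of the $V$ independent rows multiplies the expected trace by at most $1-\theta\beta+\theta^2\kappa\beta/2$. Hence
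\[
\E\tr\exp\Big(-\theta\sum_v\B y_v\B y_v^\top\Big)\le K\exp\big(-\theta n+\theta^2\kappa n/2\big).
\]
Markov's inequality with $\theta=\eta/\kappa$ shows that $\sum_v\B y_v\B y_v^\top\succeq(1-\eta)n\B I$, except with probability $Ke^{-n\eta^2/(2\kappa)}$. On this event $\B G^\top\B G\succeq(1-\eta)n\B C\succeq(1-\eta)n\B I$.
\end{proof}

\subsection{Analysis of the Number of Topics}

For $\alpha_k=\alpha$, the three inequalities on $K$ in~\cite{CHL15} now follow. By Theorem~\ref{thm:noise}, with probability at least $1-\delta$,
\[
K\ge\#\{i:\sigma_i(\MH_2)>\dR\}.
\]
By Theorem~\ref{thm:spec} and a union bound, each of
\[
\sigma_K(\MH_2)\ge\underline{\sigma_K}-\dR,\qquad
\sigma_1(\MH_2)\le\overline{\sigma_1}+\dR
\]
holds with probability at least $1-\delta-\delta_1-\delta_2-\delta_3$. The first says that any positive threshold below $\underline{\sigma_K}-\dR$ retains at least $K$ singular values. The second compares an observed quantity with an explicit function of $K$. The supremum of the integers that satisfy it is therefore an upper bound on $K$.

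\section{Discussion and Conclusions}\label{sec:disc}

We have reproved both LDA theorems of~\cite{CHL15}; its separate illustration on Gaussian mixtures is not treated here. From the original argument we keep the reduction to the Frobenius norm and Markov's inequality, the reduction to $\B O^\top\B O$, and, for $\sigma_K$ only, the Gamma representation. The other steps change as follows.

\begin{center}
\begin{tabular}{ll}
\hline\hline
Step in~\cite{CHL15} & Replacement\\
\hline
Comparison of eigenvalues and singular values & Not needed\\
Six entrywise variance and covariance estimates & The decomposition~\eqref{eq:key}\\
Truncation of all $KV$ Gamma entries & Not needed\\
Chi-square tail bounds and their corollaries & One exponential moment\\
Upper matrix Chernoff inequality & A row sum and the urn rule\\
Lower matrix Chernoff inequality & The Taylor bound~\eqref{eq:rank1}\\
\hline\hline
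\end{tabular}
\end{center}

The new proofs also give slightly more. The leading noise term is $1/L$ rather than $\sqrt{2/L^2+2/V^2}$, and the relative error in Lemma~\ref{lem:max} lacks the factor $\sqrt K$ that appears in $\delta'$. Like the original results, ours assume that the corpus follows the LDA model exactly.

\appendix
\section{Supplementary Results for LDA}

\subsection{Coefficient Setting for Theorem~\ref{thm:spec} when $K\le2$}\label{apd:coef}

Only the second bound in~\eqref{eq:goal} remains, and we may assume $\delta'<1$. Put $t=\log(K/(\delta_2+\delta_3))$ and $x=\delta_2/(\delta_2+\delta_3)$. Then $t_2=t-\log x$ and $t_3=t-\log(1-x)$. Since $x(1-x)\le1/4$ and $x^2(1-x)\le4/27<e^{-1.9}$,
\begin{equation}\label{eq:logs}
t_2t_3\ge t(t+\log4),\qquad t_2^2t_3\ge t^2(t+1.9).
\end{equation}

\paragraph{Case 1: $K=2$, or $K=1$ and $\delta_1+\delta_2+\delta_3\le1/3$.}
Here $t,t_1\ge\log2$ if $K=2$, and $t,t_1\ge\log3$ if $K=1$. In both cases $t+\log4\ge2$ and $Kt(t+1.9)\ge3$. Therefore
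\[
n>n\delta'^2\ge4K(\beta t_2t_3+t_2^2t_3)\ge(8K\beta+12)\,t\ge2\kappa t>8 .
\]
Lemma~\ref{lem:min} applies, with failure probability at most $Ke^{-t_1}+Ke^{-t}=\delta_1+\delta_2+\delta_3$.

\paragraph{Case 2: $K=1$ and $\delta_1+\delta_2+\delta_3>1/3$.}
We first check that $2t_1+t_2\sqrt{t_3}\ge2$. This is clear if $t_1\ge1$. Otherwise, $e^{-t_1}+e^{-t}<1$ gives $t_1+t>\log4$, so $t>0.38$. Then~\eqref{eq:logs} gives $2t_1+t_2\sqrt{t_3}\ge1.5(t_1+t)>2$. With $u=\sqrt n$, it follows that
\[
\frac{u+2t_1}{\sqrt{1-\delta'}}\ge u+2t_1+\frac{u\delta'}2\ge u+2 .
\]
So it suffices to show that $Q=\N{\bmu_1}^2$ satisfies $\Pr(Q<(u+2)^{-2})\le1/3$. Since $\E Q\ge1/(u^2+1)$, this event forces
\[
1-\frac Q{\E Q}>\frac{4u+3}{(u+2)^2}\ge\frac{2u}{u^2+2}.
\]
The last step is the inequality $2u^3-5u^2+6\ge0$, valid for $u\ge0$. By~\eqref{eq:var}, $\Var(Q/\E Q)\le2u^2/(u^2+2)^2$. Cantelli's inequality now gives the bound $1/3$. \qed

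\subsection{The Remainder in Theorem~\ref{thm:noise}}\label{apd:rem}

This subsection is not used in the proofs above. It shows that, for bounded $K$, the remainder cannot in general be $o(L^{-2}+V^{-2})$. Take $K=2$, $\alpha=1$, $\beta=0.01$, $L=V$ and $\delta=1/2$. With such a remainder, all singular values would eventually have error at most $3/(V\sqrt D)$, with probability at least $1/2$.

Fix $V$ and the topics. Almost surely $\M_2=\B O\B O^\top/6$ has two distinct positive eigenvalues. One of them, say $\sigma_i(\M_2)$, has a unit eigenvector $\B z$ with $\langle\B z,\bmu_1-\bmu_2\rangle^2\ge\N{\bmu_1-\bmu_2}^2/2$. Let $D\to\infty$. By~\eqref{eq:key}, the central limit theorem and the delta method, $\sqrt D(\sigma_i(\MH_2)-\sigma_i(\M_2))$ tends to a centered normal law with variance
\[
\varsigma^2=\Var_{\bmu}(\B z^\top\B Y\B z)\ge\Var_{\bmu}\big(\langle\B z,\B q\rangle^2\big).
\]
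Here $\B q=\M_1/3+\tau(\bmu_1-\bmu_2)$ with $\tau$ uniform on $[-\frac12,\frac12]$. The variables $\tau$ and $\tau^2$ are uncorrelated and $\Var(\tau^2)=1/180$, so $\varsigma\ge\N{\bmu_1-\bmu_2}^2/(2\sqrt{180})$.

As $V\to\infty$, the Gamma representation and the law of large numbers give $V\N{\bmu_1-\bmu_2}^2\to2/\beta=200$ in probability. Thus $V\varsigma\ge7$ with probability tending to one. If $D$ grows fast enough with $V$, which the assumptions of~\cite{CHL15} allow, the probability of an error at most $3/(V\sqrt D)$ is no more than $\Pr(|\mathcal N(0,1)|\le3/7)+o(1)<1/2$.

\end{document}
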